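# Joint Pricing and Resource Allocation from Censored Sales: The Best Regret Exponent with Polynomial Network Dependence Is 5/9

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly stocks $m$ suppliers and posts one price to $n$ consumers, who are then served by an optimal transportation plan. Demand is bounded, nonnegative, linear in the price and i.i.d. over time, with an otherwise arbitrary unknown law. We determine how fast the seller can learn when it observes only sales. For every $\eta>0$, we give an efficient algorithm with regret at most $(m+n)^{C(\eta)}T^{5/9+\eta}$. Conversely, for every $\eta>0$ and all large $T$, we construct a network with at most $T^\eta$ nodes on which every policy has worst-case regret at least $T^{5/9-\eta}$. Among guarantees that are polynomial in the network size, censoring therefore moves the critical exponent from $1/2$ to $5/9$.

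## 1 Introduction

Pricing and fulfillment are linked, because a price determines both how much is requested and which shipments are worth making. Xu et al. (2025a) formulated this link as an online learning problem on a transportation network. The revised version of their paper (Xu et al., 2025b) proves $\tilde O(\sqrt T)$ regret with a factor polynomial in the numbers of suppliers and consumers.

That guarantee requires the seller to see every request, including those it cannot serve. Many sellers record only completed sales, and both versions leave *censored demand* open. Censoring is particularly awkward in a network. Whether one consumer's demand is revealed depends on the demands of the others, and these may be hidden too.

**Problem Setting.** We keep the decisions and the allocation program of Xu et al. and censor the feedback.

> **Pricing and Allocation from Sales.** For $t=1,\dots,T$:
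>
> 1. The seller chooses a decision $z_t=(I_t,p_t)$ and pays $\gamma\cdot I_t$ for the perishable stock $I_t$.
> 2. A demand vector $D_t(p_t)\in\mathbb R^n_+$ is drawn and is not revealed.
> 3. The fulfillment system ships an optimal solution $X_t$ of (1) for these data. Ties are broken by least Euclidean norm.
> 4. The seller observes the sales $u_{t,j}=\sum_iX_{t,ij}$.

For stock $I$, price $p$ and demand vector $E$, the allocation program is

$$F(I,p,E)=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}:\ \sum_jX_{ij}\le I_i,\ \sum_iX_{ij}\le E_j\Big\}.\tag{1}$$

**Assumptions.**

1. $D_t(p)=a_t-b_tp$, where the pairs $(a_t,b_t)$ are i.i.d. Any dependence among their coordinates is allowed. Constant $b_t$ gives the additive-noise model of Xu et al.
2. Decisions satisfy $p\in[0,1]$ and $I\in\mathcal I=\{I\in\mathbb R^m_+:\|I\|_1\le1\}$. Also $\gamma\in[0,1]^m$, $C_{ij}\ge0$, $b_t\in[0,1]^n$, and $D_t(p)\in[0,2]^n$ at every feasible price.
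3. The seller knows $\gamma$, $C$ and $T$, but not the law of $(a_t,b_t)$.

**Goals and Metrics.** Define

$$\Pi(I,p)=\mathbb EF(I,p,D(p))-\gamma\cdot I,\qquad \Pi^*=\max\Pi,\qquad \operatorname{gap}(z)=\Pi^*-\Pi(z).$$

The regret is $\operatorname{Reg}=\mathbb E\sum_t\operatorname{gap}(z_t)$. Call an exponent $\alpha$ *achievable* if there are a constant $c$ and an algorithm with $\operatorname{Reg}\le(m+n)^cT^\alpha$ on all instances and horizons.

### 1.1 Summary of Results

1. **An algorithm for every exponent above 5/9.** It needs no density, no independence across consumers and no concavity of the profit. Its main tool is the part of a demand vector that several nearby decisions all reveal. With this tool we estimate the curvature of the profit with small variance.
2. **A lower bound excluding every exponent below 5/9.** It holds with constant, known slopes, even if the seller sees the whole matrix $X_t$. In particular, $\mathrm{poly}(m,n)\sqrt T$ regret is impossible.

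## 2 Algorithm

Fix an integer $r\ge2$. The algorithm works in phases of increasing accuracy and stops when the horizon ends.

> **Algorithm 1: Meta Algorithm**
>
> Set $v=2$. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge T^{-4/9}$:
>
> 1. Let $K=\lceil10(n+1)/\epsilon\rceil$. For each $p\in\{1/K,\dots,1\}$, start an agent (Appendix C.3) that minimizes $f_p(I)=v-\Pi(I,p)$ using value queries.
> 2. Repeat the following until all agents stop.
>    - Collect one query from each running agent.
>    - For $\Delta=8,4,\dots,\epsilon$, run Algorithm 2 at level $\Delta$ on the unanswered queries. Whenever its estimate satisfies $v-\hat\Pi(z)>\Delta/3$, answer the query $z$ with $v-\hat\Pi(z)$.
>    - Answer any remaining queries arbitrarily.
> 3. Let $\hat f$ be the smallest answer of the phase and $\hat z$ its decision. Set $v\leftarrow v-\hat f+\epsilon$.
>
> Play the last $\hat z$ in all remaining periods.

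### 2.1 Overview: Values at Good Decisions, Curvature between Them

At a fixed price, profit is concave in stock, so each agent needs few queries. The difficulty is to answer the queries of all $K$ agents cheaply.

Algorithm 2 groups decisions that have similar prices and similar expected sales. It measures the profit directly at a few decisions in each group and interpolates to the others. It then measures the interpolation errors by playing convex combinations of the decisions in the group. These plays cost more per period, but their measurements have small variance.

## 3 Regret Analysis

**Theorem 3.1 (Upper bound).** *For every $\eta>0$ there are $r$ and $C(\eta)$ such that, under Assumptions 1–3, Algorithm 1 satisfies*

$$\operatorname{Reg}\le(m+n)^{C(\eta)}T^{5/9+\eta}.$$

*For fixed $\eta$, it uses polynomially many arithmetic operations and linear programs of polynomial size.*

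**Theorem 3.2 (Lower bound).** *For every $\eta>0$ and all sufficiently large $T$, there are a network with $m+n\le T^\eta$ and a finite family of demand laws satisfying Assumptions 1–2, such that every policy has*

$$\operatorname{Reg}\ge T^{5/9-\eta}$$

*under some law in the family. All these laws share one deterministic slope vector, and the policy may observe $X_t$.*

**Corollary 3.3.** *The infimum of the achievable exponents is $5/9$.*

Indeed, Theorem 3.2 contradicts a bound $(m+n)^cT^\alpha$ whenever $(c+1)\eta<5/9-\alpha$.

*Proof Sketch.* Decisions with gap at most $\Delta$ lie near an increasing curve in the (price, expected sales) plane. For $\delta\ge\sqrt\Delta$ they therefore form $O(1/\delta)$ groups of width $\delta$.

Inside a group, a convex combination has gap $O(\delta^2)$. An interpolation error can be measured with variance about $\delta^2$. Learning all the profits to accuracy $\Delta$ thus costs about

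$$\frac1\delta\cdot\frac1{\Delta^2}\cdot\Delta\;+\;\frac1\delta\cdot\frac{\delta^2}{\Delta^2}\cdot\delta^2 .$$

At $\delta=\Delta^{1/4}$ this is of order $\Delta^{-5/4}$. Balancing it against $T\Delta$ gives $T^{5/9}$.

For the lower bound, a small network has about $K=T^{1/9}$ essentially tied optimal decisions, and we improve one of them by about $K^{-4}$. The improvement is invisible at the other optima. At the improved one, it looks like a slightly biased coin. Finding it costs about $K^5$, whether the seller searches at the optima or between them. Appendices D and F give the full proofs. ∎

## References

Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2011). Stochastic convex optimization with bandit feedback. *NeurIPS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

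Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*.

Cesa-Bianchi, N., Cesari, T., Osogami, T., Scarsini, M., and Wasserkrug, S. (2022). Online learning in supply-chain games. arXiv:2207.04054.

Chen, B., Wang, Y., and Zhou, Y. (2024). Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Science*.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han, Z., Ding, Z., and Zhang, J. (2026). Learning to price and stock under contextual and censored demand. arXiv:2609.06083.

Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.

Huh, W. T. and Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*.

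Jiang, H., Sun, C., and Shen, Z.-J. M. (2025). Spatial supply repositioning with censored demand data. arXiv:2501.19208.

Lee, Y. T., Sidford, A., and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.

Lugosi, G., Markakis, M., and Neu, G. (2017). On the hardness of inventory management with censored demand data. arXiv:1710.05739.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*.

Xu, J., Wang, X., Wang, Y.-X., and Jiang, J. (2025a). Joint pricing and resource allocation: An optimal online-learning approach. *NeurIPS MLxOR Workshop*.

Xu, J., Wang, X., Wang, Y.-X., and Jiang, J. (2025b). Online pricing and allocation with demand learning and fulfillment cost. arXiv:2501.18049, revised version.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.

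Zhang, M., Wang, Y., and Luo, H. (2026). Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.

## A Related Works

**Pricing and Allocation.** The closest work is Xu et al. (2025a,b). The revised version translates observed demands to other prices and obtains regret $\tilde O((m^{3/2}+n)\sqrt T)$ for constant slopes. This translation needs uncensored data. We borrow from the workshop version the idea of coordinating local convex optimizers.

**Pricing with Censored Demand.** For one product with smooth nonparametric demand, Chen et al. (2024) obtain exponent $1/2$ under concavity and $3/5$ without it. Cesa-Bianchi et al. (2022) obtain exponent $2/3$ against adversarial demand. Han et al. (2026) add contexts, and Zhang et al. (2026) treat adversarial inventories. None of these models has a transportation stage. In our lower bound the price response is known, so the hardness comes from the network.

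**Inventory Learning.** Without a price decision, sales often supply enough gradient information for $\sqrt T$ regret (Huh and Rusmevichientong, 2009). Lugosi et al. (2017) and Jiang et al. (2025) study models with several locations.

**Techniques.** We use the following existing ideas.

- Monotonicity of dual solutions is a lattice argument of Topkis (1978).
- Our interpolation combines barycentric spanners (Awerbuch and Kleinberg, 2008) with multilevel estimation (Heinrich, 2001; Giles, 2008).
- The agents adapt zeroth-order cutting planes (Nemirovski and Yudin, 1983; Agarwal et al., 2011; Lee et al., 2018).
- The lower bound describes a parabola recursively, in the spirit of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). It ends with the change of measure of Auer et al. (2002).

To our knowledge, the closure-based estimator and the masking chains below are new.

## B Problem Setup

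### B.1 Offline Problem Setting

Put $\alpha_i(\beta,p)=\max_j(p-C_{ij}-\beta_j)_+$. Linear programming duality gives

$$F(I,p,E)=\min_{\beta\in[0,1]^n}\ \beta\cdot E+\alpha(\beta,p)\cdot I.\tag{2}$$

Thus $F$ takes values in $[0,1]$, and it is nondecreasing and jointly concave in $(I,E)$. It is 1-Lipschitz in each of its three arguments in the $\ell_1$ norm.

For $z=(I,p)$, let $H(z,E)$ be the set of consumers $j$ for which some minimizer of (2) has $\beta_j=0$.

**Lemma B.1.** *If $j\in H(z,E)$, then increasing $E_j$ leaves $F(z,E)$ unchanged. If $E\le E'$, then $H(z,E)\subseteq H(z,E')$.*

Let $S(z)\in[0,1]$ be the expected total sales at $z$. For decisions $z^i=(I^i,p^i)$, $i\le N$, with centroid $\bar z=(\bar I,\bar p)$, define the random concavity gap

$$G=F(\bar I,\bar p,D(\bar p))-\frac1N\sum_iF(I^i,\bar p,D(p^i))\in[0,1].\tag{3}$$

**Lemma B.2.** *Suppose every $z^i$ has gap at most $\Delta$.*

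*(a) For all $i,i'$, we have $(p^{i'}-p^i)\big(S(z^i)-S(z^{i'})\big)\le4\Delta$.*

*(b) If the prices have range at most $\delta$ and the expected sales have range at most $s$, then $\mathbb EG\le\Delta+\delta s$. Every convex combination of the $z^i$ then has gap at most $\Delta+\delta s$.*

### B.2 Online Problem Setting

Let $\Omega=T+2$. For $E\in[0,\Omega]^n$ and $A\subseteq[n]$, let $E^A$ be $E$ with the coordinates in $A$ raised to $\Omega$. Given a finite set $Z$ of decisions, call $A$ *closed for $E$* if $H(z,E^A)\subseteq A$ for every $z\in Z$.

Start from $A=\emptyset$. While some $z\in Z$ has an element in $H(z,E^A)\setminus A$, add that element to $A$. This takes at most $n$ steps. By Lemma B.1 and induction, the result is contained in every closed set, so it is the least closed set. Define the *closure* $\operatorname{cl}_Z(E)=E^A$ for this set.

**Lemma B.3 (Common information).** *Suppose $z\in Z$ is played, the demand is $D$ and the sales are $u$. Then $F(z,u)=F(z,D)$, and for every $U\in[0,T]^n$,*

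$$\operatorname{cl}_Z(u+U)=\operatorname{cl}_Z(D+U).$$

The closure can therefore be computed from the sales of *any one* decision in $Z$.

## C Algorithm Details

The symbol $\mathsf P$ denotes a quantity at most $((m+n)\log(eT))^{c_r}$, where $c_r$ depends only on $r$ and may change between occurrences. The agents' tolerance $\kappa$, defined in C.3, satisfies $1/\kappa\le\mathsf P$.

### C.1 Evaluating Many Decisions Together

Define the features $\psi(I,p)=(1,I)\otimes(1,p,\dots,p^{r-1})$.

Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-2,2]$. Such a *barycentric spanner* can be found in polynomial time (Awerbuch and Kleinberg, 2008).

For a finite set $J$ of decisions, choose a spanner $\mathcal N_J\subseteq J$ of their features. For $z\in J$, write $\psi(z)=\sum_{y\in\mathcal N_J}c_J(z,y)\psi(y)$ and define

$$\mathcal L_Jf(z)=\sum_{y\in\mathcal N_J}c_J(z,y)f(y).$$

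This expression is linear in $\psi(z)$, so $\mathcal L_{J'}\mathcal L_J=\mathcal L_J$ on any $J'\subseteq J$. For a chain $J_0\supseteq\dots\supseteq J_k=\{z\}$, it follows that

$$\Pi(z)=\mathcal L_{J_0}\Pi(z)+\sum_{l=1}^k\mathcal L_{J_l}\big(\Pi-\mathcal L_{J_{l-1}}\Pi\big)(z).\tag{4}$$

> **Algorithm 2: Evaluation at level $\Delta$**
>
> The input is a set of decisions with distinct prices in $\{1/K,\dots,1\}$.
>
> 1. Play each decision $\lceil\mathsf P/\Delta\rceil$ times. Let $\hat S(z)$ be its average total sales.
> 2. Group the decisions by the dyadic squares containing $(p,\hat S(z))$. The roots have side $\delta_0$, the largest power of two not exceeding $\min(1,\Delta^{1/4})$. Subdivide until the side is below $1/K$.
> 3. For each root $J$ and $y\in\mathcal N_J$, estimate $\Pi(y)$ from $\lceil\mathsf P/\Delta^2\rceil$ plays of $y$.
> 4. For each square $J$ of side $\delta$, each child $J'$ and each $y\in\mathcal N_{J'}$, estimate the *defect* $\Pi(y)-\mathcal L_J\Pi(y)$. Use the average of $\lceil\mathsf PT^{2/r}(\Delta+\delta^2)/\Delta^2\rceil$ runs of Algorithm 3.
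> 5. Substitute these estimates into (4).

### C.2 Measuring a Defect

A defect has the form $\sum_{i=1}^Nc_i\Pi(z^i)$, where

$$N\le r(m+1)+1,\qquad|c_i|\le2,\qquad\sum_ic_i\psi(z^i)=0.\tag{5}$$

Its prices lie in an interval of length $\delta$. Let $\bar z$ be the centroid, and set

$$\theta=\frac1{2rNn},\qquad M=\lceil\theta^{-1}\log T\rceil,\qquad\sigma=\delta T^{1/r}.$$

On the segment from $z^i$ to $\bar z$, place nodes $w^{i,t}=z^i+e^{-\theta t}(\bar z-z^i)$. For $0\le h\le M$, form the blocks $W_{i,h}=\{w^{i,t}:hr\le t<(h+1)r\}$. Then form the overlapping groups

$$Z_{i,0}=\bigcup_{i'}W_{i',0},\qquad Z_{i,h}=W_{i,h-1}\cup W_{i,h}\quad(h\ge1).$$

Given $E$, let $E'=\operatorname{cl}_{Z_{i,h}}(E)$. Let $\beta$ be the least-norm minimizer of (2) for the stock of $w^{i,hr}$, the price $\bar p$ and the demand $E'$. Define

$$\phi_{i,h}(E)=\beta\cdot E'+\alpha(\beta,\bar p)\cdot I^i\in[0,2].$$

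Finally, let $U/\sigma$ have independent coordinates with density proportional to $x^{r+1}(1-x)^{r+1}$ on $[0,1]$. A fresh $U$ is drawn for each play.

> **Algorithm 3: One measurement of a defect**
>
> 1. For each $i$ and $h<M$, play every node $w^{i,t}\in W_{i,h}$ once and record $(\phi_{i,h+1}-\phi_{i,h})(u+U)$.
> 2. Interpolate the $r$ records of each block by a polynomial of degree below $r$ in the variable $e^{-\theta t}$. Let $Y_{i,h}$ be its value at zero.
> 3. For each $i$, play $w=w^{i,Mr}$ once and set $Y_{i,M}=F(w,u)-\phi_{i,M}(u+U)$.
> 4. Return $Y=\sum_ic_i\sum_{h=0}^MY_{i,h}$.

### C.3 The Agents: Cutting Planes with Relative Errors

Set

$$\rho=\frac1{2m(\lceil\log_{3/2}(7T)\rceil+1)},\quad \Lambda=\frac{6\sqrt m}\rho,\quad \omega=\frac1{1000\Lambda\sqrt m},\quad\kappa=\frac\omega{6000\sqrt m}.$$

An agent starts with the unit ball and makes $O(m^2\log(mT))$ ellipsoid updates. Each update uses coordinates in which the current ellipsoid is the unit ball.

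1. Start at $y=0$ and query $y$ and the points $y\pm\rho e_i$. If a neighbor's answer exceeds twice the answer at $y$, move there and repeat, at most $\lceil\log_{3/2}(7T)\rceil$ times. If a required point is outside $\mathcal I$, end the update with a cut through that point, parallel to a violated constraint.
2. For each $i$, average $\mathsf P$ difference quotients across the cube $y+[-\omega,\omega]^m$ in direction $i$. Choose the other coordinates uniformly in the cube. Call the resulting vector $\hat g$.
3. Cut with the half-space $\{x:\hat g\cdot(x-y)\le0\}$.

## D Regret Analysis Details

### D.1 The Upper Bound

We may assume that $T$ exceeds a sufficiently large $\mathsf P$. Otherwise the trivial bound $2T$ proves the theorem.

**Lemma D.1 (Defects).** *Assume (5) and $1/T\le\delta\le1$. Algorithm 3 plays at most $\mathsf P$ decisions, all in the convex hull of the $z^i$. With $G$ as in (3),*

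$$|Y|\le\mathsf P,\qquad\Big|\mathbb EY-\sum_ic_i\Pi(z^i)\Big|\le\frac{\mathsf P}T,\qquad\mathbb EY^2\le\mathsf P(\mathbb EG+\sigma^2).$$

**Lemma D.2 (Evaluation).** *Suppose $T^{-4/9}\le\Delta\le8$, $K\le T$, and every input decision has gap at most $\Delta$. With probability at least $1-T^{-3}$, Algorithm 2 estimates all their profits within $\kappa\Delta/4$, and its plays have total gap at most $\mathsf PT^{2/r}(\Delta^{-5/4}+K)$.*

**Lemma D.3 (Agents).** *Let $f:\mathcal I\to[1/T,7]$ be convex, and suppose every answer has relative error at most $\kappa$. An agent makes at most $\mathsf P$ queries. With probability at least $1-T^{-3}$, one of them has $f\le1.02\min f$.*

**Proof of Theorem 3.1.** At most $T$ evaluations and $T$ agents are started. Failures of Lemmas D.2 and D.3 therefore contribute $O(1/T)$ to the regret. We assume that none occurs.

We show by induction that each phase starts with $f^*:=v-\Pi^*\in[\epsilon,5\epsilon]$. This holds initially because $\Pi^*\in[0,1]$. It implies that each $f_p$ takes values in $[\epsilon,7]$ and bounds the gap from above.

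A query that reaches level $\Delta$ has $f_p\le\Delta$. This is true at $\Delta=8$, and a query left unanswered at level $\Delta$ has $f_p\le\Delta/3+\kappa\Delta/4\le\Delta/2$. So Lemma D.2 applies at every level, and all queries are answered by level $\epsilon$. A query answered at level $\Delta$ has $f_p\ge\Delta/4$, so its relative error is at most $\kappa$.

The profit is $(n+1)$-Lipschitz in price, so the grid loses at most $\epsilon/10$. By Lemma D.3,

$$f^*\le v-\Pi(\hat z)\le1.03(f^*+\epsilon/10).$$

Thus $\operatorname{gap}(\hat z)\le\epsilon$ and $|\hat f-f^*|\le0.3\epsilon$. The new value of $v-\Pi^*$ lies in $[0.7\epsilon,1.3\epsilon]$, which completes the induction.

Altogether there are at most $\mathsf P$ evaluations. Each has $\Delta\ge T^{-4/9}$ and $K\le\mathsf PT^{4/9}$, so their total cost is at most $\mathsf PT^{2/r+5/9}$. Playing the last $\hat z$ costs at most $2T^{5/9}$.

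Take $r\ge4/\eta$ and absorb the logarithms. The computational claim holds because each closure requires polynomially many linear programs. The least-norm dual can be replaced by the lexicographically least one, which takes $n$ linear programs, since the proofs use only that the choice is a measurable function of its data. ∎

### D.2 The Hard Instances

Fix a large integer $d$. Let $Q=3dq$, where $q$ is the largest integer for which $Q^{9d}\le T$.

Write $A\preceq B$ if $A\le Q^cB$ for an **absolute** constant $c$ and all $T$ large enough in terms of $d$. This notation absorbs factors that depend only on $d$. In particular, $T\preceq Q^{9d}$.

We first use a stock limit $I_{\max}\preceq1$ and rescale at the end. A *high* demand equals $2I_{\max}$ and can never be filled. Listed arcs cost zero unless stated otherwise. All other arcs cost 2 and are never used.

**Intended stocks.** For each level $l\in[d]$, digit $x\in\{0,\dots,q-1\}$ and side $e\in\{0,1\}$, introduce a supplier with stock $w_{l,x,e}$. Put

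$$\tau_{x,e}=\frac{3x+e}Q,\qquad B_{l,x}=w_{l,x,0}+w_{l,x,1},\qquad\mu_l=\sum_{x,e}\tau_{x,e}w_{l,x,e},\qquad\mu_{d+1}=0.$$

Add a supplier with stock $y$. For each pair $(l,x)$, add a *chain* of suppliers with stocks $s_1,\dots,s_{L+1}$, where $L=2l+1$. Writing $B=B_{l,x}$ within a chain, the intended stocks satisfy

$$\begin{gathered}\sum_{x,e}w_{l,x,e}=1,\qquad Q\sum_xw_{l,x,1}=Q\mu_{l+1},\qquad Qy=Q\mu_1,\\ s_{L+1}=B,\qquad s_L=1-B,\qquad Qs_{L-1}=B,\qquad Q^2s_i=s_{i+2}\ \ (i\le L-2).\end{gathered}\tag{6}$$

Thus for $i\le L$, the stock $s_i$ is $Q^{i-L}(1-B)$ when $i$ is odd and $Q^{i-L}B$ when $i$ is even.

The coefficients in (6) are integers of size at most $Q^2$. We convert them to zeros and ones. For each stock $s$ introduced so far, add suppliers $s^-_j,s^+_j$ for $j\le Q^2$, with equations $s+s^-_j=1$ and $s^-_1+s^+_j=1$. Move all variables in (6) to the left. Replace a term $cs$ by a sum of $c$ positive copies, and a term $-cs$ by a sum of $c$ negative copies minus $c$.

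The result is a system of $R\preceq1$ equations $I(V)=h_V$, where $I(V)=\sum_{i\in V}I_i$. Let $\mathcal P$ be its set of nonnegative solutions. The seller is not required to stay in $\mathcal P$. The demands and costs below penalize leaving it.

**Masking chains.** Each chain has consumers $c_1,\dots,c_L$. All chains also share one consumer $c_{L+1}=c_\star$. Supplier $s_i$ serves $c_i$. For $i\le L$, it also serves $c_{i+1}$, at the small positive cost $1/(TI_{\max})$.

A chain is in *state* $t\in\{0,\dots,L\}$ if $c_1,\dots,c_t$ have high demand and each remaining $c_i$ with $i\le L$ has demand $Q^{i-L-1}/4$.

Define a law $\mathcal G_0$ for these demands, with $\varrho=Q^{-2d}$:

- With probability $1-d\varrho$, all chains are in state 0.
- For each $l\in[d]$, with probability $\varrho$, do the following independently at every level $l'\ge l$. Choose one chain uniformly and give it a uniform nonzero state. All other chains stay in state 0.
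- Independently, $c_\star$ demands $\mathrm{lo}=dq-\frac34$ or $\mathrm{hi}=dq-\frac14$, with equal probabilities.

For $I\in\mathcal P$, let $W(I)$ be the expected maximum flow through the chains under $\mathcal G_0$.

A *code* is a sequence $k$ of $d$ digits. Solving (6) from level $d$ to level 1 gives one point of $\mathcal P$ with $B_{l,k_l}=1$ for all $l$. Call it the *pure point* of $k$. By symmetry among the digits, $W$ has the same value $W^*$ at all pure points.

**Demand law and costs.** Let $\pi=1/(2R)$ and $h=\pi\sum_Vh_V$. Both $h$ and $1/h$ are $\preceq1$. Two small probabilities $\vartheta,\vartheta'$ are fixed in Lemma D.4.

In each period at most one of the following events occurs, and consumers not involved in it demand zero.

- For each equation, with probability $\pi$, a consumer served by $V$ demands $h_V$.
- With probability $\vartheta$, a consumer served by $y$ has high demand.
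- With probability $\vartheta'$, the chain demands are drawn from $\mathcal G_0$.

In addition, one separate consumer always demands $2h(1-p)$ and has its own free supplier. Set $I_{\max}=m+2h$. The inventory cost is the linear function

$$\gamma\cdot I=\frac\pi4\sum_VI(V)+\vartheta p_0y+\frac{\vartheta^2}{8h}\Psi(w),$$

where

$$p_0=\frac34+\frac{\vartheta'W^*}{4h},\qquad\Psi(w)=\sum_{l=1}^dQ^{-2(l-1)}\Big(\sum_{x,e}\tau_{x,e}^2w_{l,x,e}-Q^{-2}\mu_{l+1}\Big).$$

This defines instance 0, with profit $\Pi_0$.

For any decision $z=(I,p)$, choose an $\ell_1$-nearest point $\tilde I\in\mathcal P$, ignoring the free supplier. Define

$$\xi=\|I-\tilde I\|_1,\qquad\iota_l=1-\max_xB_{l,x}(\tilde I),\qquad g(z)=\xi+\sum_lQ^{-2l}\iota_l.$$

**Lemma D.4 (Profit landscape).** *There are $\vartheta,\vartheta'$ with $1/\vartheta,1/\vartheta'\preceq1$, and a number $\Pi^\circ$, such that $\gamma\in[0,1]^m$ and*

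$$g(z)\preceq\Pi^\circ-\Pi_0(z)\qquad\text{for every }z.$$

*For every code $k$, some decision $z^k$ with the pure stock of $k$ and price at least $3/4$ has $\Pi_0(z^k)\ge\Pi^\circ-1/T$.*

**Alternative instances.** Write $[t]_{l,x}$ for the point mass at state $t$ of chain $(l,x)$. For a code $k$ and $l\le d+1$, define a signed measure of total mass zero by

$$\nu_k^{l}=([\mathrm{hi}]-[\mathrm{lo}])\otimes\bigotimes_{l'=l}^d\ \sum_{t=1}^{2l'+1}(-1)^{t+1}[t]_{l',k_{l'}}.$$

All chains not shown are in state 0.

Instance $k$ replaces $\mathcal G_0$ by $\mathcal G_0+\epsilon\nu_k^1$. Here $\epsilon=Q^{-4d-c_1}$ for a large absolute constant $c_1$. Every atom of every $\nu_k^l$ has $\mathcal G_0$-mass $\succeq Q^{-3d}$, and hence mass at least $2\epsilon$. So all the measures $\mathcal G_0+\epsilon\nu_k^l$ are probability laws.

Call level $l$ *clean* at $z$ if $\iota_l\le1/(20Q)$ and $\xi\le Q^{-2l-1}/20$. The *digit* of a clean level is the maximizer of $B_{l,x}(\tilde I)$.

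**Lemma D.5 (Masking).** *Let $l$ be the first unclean level at $z$, with $l=d+1$ if there is none.*

*(a) If $k$ disagrees with the digit of some level below $l$, then the allocation at $z$ has the same law in instances $k$ and 0.*

*(b) Otherwise, its law in instance $k$ is unchanged if $\nu_k^1$ is replaced by $\nu_k^l$.*

*(c) Let $\mathrm{KL}_k(z)$ be the relative entropy of the allocation law in instance 0 with respect to that in instance $k$. Then*

$$\sum_k\mathrm{KL}_k(z)\preceq\epsilon^2\big(1+Q^{4d}g(z)\big).$$

**Proof of Theorem 3.2.** Say that $z$ *has code $k$* if all its levels are clean and their digits form $k$.

Profit is a function of the decision and the allocation. By Lemma D.5(b), the perturbation at $z^k$ therefore acts like $[\mathrm{hi}]-[\mathrm{lo}]$ with all chains in state 0. The two maximum flows differ by $1/2$, as shown in F.7. Hence, for large $d$,

$$\Pi_k(z^k)\ge\Pi^\circ-\frac1T+\frac{\vartheta'\epsilon}4\ge\Pi^\circ+\frac{\vartheta'\epsilon}8.$$

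A decision with another code has $\Pi_k=\Pi_0\le\Pi^\circ$. A decision with an unclean level has $\Pi^\circ-\Pi_0\succeq Q^{-2d}$ and $|\Pi_k-\Pi_0|\preceq\epsilon$, so again $\Pi_k\le\Pi^\circ$.

Let $T_k$ count the periods whose decision has code $k$. We have shown that

$$\operatorname{Reg}_k\ge\frac{\vartheta'\epsilon}8(T-\mathbb E_kT_k).\tag{7}$$

Suppose $\operatorname{Reg}_0\le Q^{5d}$. Lemma D.4 then gives $\mathbb E_0\sum_tg(z_t)\preceq Q^{5d}$. By the chain rule and Lemma D.5(c), the laws $\mathbb P_k$ of the whole history satisfy

$$q^{-d}\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\preceq Q^{-d}\epsilon^2Q^{9d}=Q^{-2c_1}.$$

The implied exponent does not depend on $c_1$. So this average is at most $1/8$ when $c_1$ is large. Pinsker's and Jensen's inequalities give

$$q^{-d}\sum_k\mathbb E_kT_k\le Tq^{-d}+T/4\le T/2.$$

By (7), some instance has regret at least $\vartheta'\epsilon T/16\succeq Q^{5d}$. If instead $\operatorname{Reg}_0>Q^{5d}$, instance 0 already has such regret.

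Finally, divide all stocks and demands by $I_{\max}$. Assumptions 1–2 then hold, and the slopes are deterministic and common to all instances. The network has size $Q^{O(1)}=T^{O(1/d)}$, and the regret is at least $Q^{5d-O(1)}=T^{5/9-O(1/d)}$. The implied constants are absolute, so it suffices to take $d$ large. ∎

## E More Discussions

**The role of the price.** Lemma B.3 with $Z=\{z\}$ and $U=0$ supplies an observable supergradient in $I$. At a fixed price, projected gradient ascent therefore has regret $O(\sqrt{mT})$. The exponent $5/9$ arises only when censoring and pricing occur together.

**Piecewise convexity.** Xu et al. (2025a) argue through convexity of $-\max_I\Pi(I,p)$ between consecutive shipping costs. We do not use this property, and it can fail. With $m=n=1$, $C=0$, $\gamma=1/2$ and $D\equiv1$, the function is $-(p-1/2)_+$. Their revised version obtains its guarantee by another argument.

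**Scope of the bounds.** The lower bound uses slowly growing networks and discrete demands on many scales. It does not exclude $\sqrt T$ regret on a fixed network or under density assumptions. The degree $C(\eta)$ of our upper bound grows as $\eta$ decreases, and we do not decide whether $5/9$ itself is achievable. Xu et al. (2025a) also propose a censored variant in which goods are shipped before demand occurs. That variant has a different objective and is not treated here.

## F Proof Details

### F.1 Proof of Lemma B.1

A minimizer with $\beta_j=0$ shows that raising $E_j$ cannot increase $F$. Monotonicity shows that it cannot decrease $F$.

Let $J_E(\beta)$ be the objective in (2). We have

$$\alpha_i(\beta\wedge\beta')=\max\{\alpha_i(\beta),\alpha_i(\beta')\},\qquad\alpha_i(\beta\vee\beta')\le\min\{\alpha_i(\beta),\alpha_i(\beta')\}.$$

Consequently,

$$J_E(\beta\vee\beta')+J_{E'}(\beta\wedge\beta')\le J_E(\beta)+J_{E'}(\beta')+(\beta'-\beta)_+\cdot(E-E').$$

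Suppose $E\le E'$, and let $\beta,\beta'$ be the respective minimizers. Then $\beta\wedge\beta'$ also minimizes $J_{E'}$, and it vanishes wherever $\beta$ does. ∎

### F.2 Proof of Lemma B.2

Let $z_\lambda=\sum_i\lambda_iz^i$ have price $p_\lambda$. Demand is affine in price, and $F$ is jointly concave in stock and demand. Hence

$$\Pi(z_\lambda)\ge\sum_i\lambda_i\big[\mathbb EF(I^i,p_\lambda,D(p^i))-\gamma\cdot I^i\big]\ge\Pi^*-\Delta+\sum_i\lambda_i(p_\lambda-p^i)S(z^i).$$

The second inequality evaluates the allocation made at $z^i$ at the new price.

Taking the midpoint of two decisions and using $\Pi(z_\lambda)\le\Pi^*$ proves (a).

For (b), note that $\sum_i\lambda_i(p_\lambda-p^i)=0$. The last sum is therefore at least $-\delta s$, which bounds the gap of $z_\lambda$. For uniform $\lambda$, the difference between the first two expressions is $\mathbb EG$. This difference is at most $\Delta+\delta s$. ∎

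### F.3 Proof of Lemma B.3

The optimal allocation remains feasible for the demand $u\le D$, so $F(z,u)=F(z,D)$.

Let $\beta$ minimize (2) at $D$. Then $F(z,u)\le J_u(\beta)\le J_D(\beta)=F(z,u)$. So $\beta$ is also optimal at $u$, and it vanishes on $A_0=\{j:u_j<D_j\}$.

By Lemma B.1, $A_0\subseteq H(z,E)$ for every $E\ge u$. Every set that is closed for $u+U$ or for $D+U$ therefore contains $A_0$. For any $A\supseteq A_0$, we have $(u+U)^A=(D+U)^A$. The two vectors thus have the same closed sets and the same closure. ∎

### F.4 Proof of Lemma D.1

There are at most $N(Mr+1)$ plays. The Lagrange coefficients in Step 2 have size at most $(2/\theta)^r$, and all records have size at most 2. This gives $|Y|\le\mathsf P$.

Each played node belongs to the groups whose functions are evaluated there. By Lemma B.3, we may replace $u$ by the true demand in every record.

**Bias.** Let $\phi$ be measurable with $|\phi|\le2$. Differentiating the density of $U$ gives

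$$\Big|\frac{d^k}{dp^k}\mathbb E\phi(a-bp+U)\Big|\le c_r(n/\sigma)^k\qquad(k\le r).\tag{8}$$

Since $(\delta/\sigma)^r=1/T$, this expectation is within $\mathsf P/T$ of a polynomial of degree below $r$ throughout the price interval.

Put $\Phi_{i,h}(p)=\mathbb E\phi_{i,h}(D(p)+U)$. The price of a node is affine in $e^{-\theta t}$ and equals $p^i$ at zero. Therefore

$$\mathbb EY_{i,h}=\Phi_{i,h+1}(p^i)-\Phi_{i,h}(p^i)\pm\mathsf P/T\qquad(h<M).$$

The last node lies within a fraction $1/T$ of the segment from $z^i$. Lipschitz continuity of $F$ and (8) give

$$\mathbb EY_{i,M}=\mathbb EF(z^i,D(p^i))-\Phi_{i,M}(p^i)\pm\mathsf P/T.$$

These sums telescope, and (5) implies $\sum_ic_i\gamma\cdot I^i=0$. Hence

$$\mathbb EY=\sum_ic_i\Pi(z^i)-\sum_ic_i\Phi_{i,0}(p^i)\pm\mathsf P/T.$$

At $h=0$, the group and the base node $\bar z$ do not depend on $i$. So $\Phi_{i,0}(p)$ is affine in $I^i$, with coefficients that are independent of $i$ and satisfy (8). Thus $\Phi_{i,0}(p^i)$ is within $\mathsf P/T$ of a fixed linear function of $\psi(z^i)$. By (5), the middle sum has size at most $\mathsf P/T$.

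**Second moment.** Fix the realization $(a,b)$ of one play. Let $\ell(I)$ be the affine function given by a minimizer of (2) at $(\bar I,\bar p,D(\bar p))$.

The function $\ell-F(\cdot,\bar p,D(\bar p))$ is convex and nonnegative. Its average over the $I^i$ is at most $G+n\delta$, so it is at most $N(G+n\delta)$ on their convex hull.

For a node price $p$, the vector $E=D(p)+U$ is within $2n\sigma$ of $D(\bar p)$ in $\ell_1$. Throughout the hull, it follows that

$$|F(I,\bar p,E)-\ell(I)|\le B:=N(G+3n\sigma).\tag{9}$$

Represent each node by its barycentric weights $\lambda$. Along a segment, the logarithm of each weight changes at rate at most $N$ in $\theta t$. Any two nodes of one group are joined by a path of length at most $2r\theta$ in this parameter, passing through $\bar z$ if necessary. Their weights therefore satisfy $\lambda\ge e^{-1/n}\lambda'$. Every nonnegative concave function $\chi$ of the weights then obeys

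$$\chi(\lambda')\le e^{1/n}\chi(\lambda)\qquad\text{within a group}.\tag{10}$$

Fix a group $Z=Z_{i,h}$. Let $E=E_0\le\dots\le E_k=\operatorname{cl}_Z(E)$ be the steps of its closure, with $k\le n$. The functions

$$\chi_s(I)=F(I,\bar p,E_s)-\ell(I)+B$$

are concave and nonnegative on the hull, and $\chi_0\le2B$.

By Lemma B.1, each closure step leaves $F$ unchanged at some node of $Z$, evaluated at that node's own price. At that node, $\chi_{s+1}\le\chi_s+2\delta$. Now (10) gives

$$\max_Z\chi_{s+1}\le e^{1/n}\big(\max_Z\chi_s+2\delta\big),\qquad\text{so}\qquad\max_Z\chi_k\le e(2B+2n\delta)\le8B.$$

Take the affine function of stock that defines $\phi_{i,h}$, subtract $\ell$ and add $B$. The result is nonnegative on the hull and is at most $8B$ at the base node. That node gives $z^i$ weight at least $1/N$. Hence

$$0\le\phi_{i,h}(E)-\ell(I^i)+B\le8NB.$$

Every record in Step 1 therefore has size at most $8NB$. In Step 3, (9) gives $|F(w,D(p))-\ell(I^i)|\le B+\delta+2/T\le2B$. That record thus has size at most $10NB$.

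Since $G^2\le G$, we have $\mathbb EB^2\le\mathsf P(\mathbb EG+\sigma^2)$. Minkowski's inequality finishes the proof. ∎

### F.5 Proof of Lemma D.2

By Hoeffding's inequality, $|\hat S-S|\le\sqrt\Delta$ for all inputs, except with probability $T^{-3}/2$. Step 1 costs at most $\mathsf PK$.

**Counting squares.** Let $\delta\ge\sqrt\Delta/4$. If two inputs have $p'-p\ge\delta$, Lemma B.2(a) gives $\hat S'\ge\hat S-72\delta$. Each antidiagonal of the grid thus contains $O(1)$ occupied squares. So $O(1/\delta)$ squares are occupied in total. This case includes the roots. At smaller scales, at most $K$ squares are occupied.

**Accuracy.** Within a square of side $\delta$, the expected sales have range at most $\delta+2\sqrt\Delta$. By Lemma B.2(b), both $\mathbb EG$ and the gap of every convex combination are at most $2(\Delta+\delta^2)$.

Lemma D.1 now bounds the variance of a defect measurement by $\mathsf PT^{2/r}(\Delta+\delta^2)$. Its bias is at most $\mathsf P/T$, which is negligible because $\Delta\ge T^{-4/9}$ and $T$ exceeds a large $\mathsf P$.

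The leaves are singletons, so (4) applies. Its coefficients have total size $O(r(m+1)\log(2K))$. Bernstein's inequality and a union bound therefore give error at most $\kappa\Delta/4$ for every input, except with probability $T^{-3}/2$.

**Cost.** The roots cost at most $\mathsf P/(\delta_0\Delta)\le\mathsf P\Delta^{-5/4}$. The defects of one square of side $\delta$ cost at most

$$\mathsf PT^{2/r}(\Delta+\delta^2)^2/\Delta^2.$$

A scale $\delta\ge\sqrt\Delta/4$ thus costs at most $\mathsf PT^{2/r}\delta^3/\Delta^2\le\mathsf PT^{2/r}\Delta^{-5/4}$. A smaller scale costs at most $\mathsf PT^{2/r}K$. There are $O(\log(2K))$ scales. ∎

### F.6 Proof of Lemma D.3

We use the shallow-cut lemma (Grötschel et al., 1988, Section 3.3). Suppose the boundary of a half-space passes within $1/(2m)$ of the center of the unit ball. Then their intersection lies in an explicit ellipsoid whose volume is at most $e^{-c/m}$ times that of the ball, for an absolute $c>0$.

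Let $\mathcal S=\{f\le1.01\min f\}$. By convexity, it contains a copy of $\mathcal I$ scaled by $1/(700T)$. Suppose no query has $f\le1.02\min f$. We show that every cut retains $\mathcal S$.

Each move in Step 1 multiplies $f$ by at least $3/2$. The walk therefore stops by its own rule, and all points used stay within $1/(2m)$ of the center. A cut from a violated constraint retains $\mathcal S$.

Otherwise the walk ends at a point $y$ with $0\le f\le3f(y)$ on the convex hull of the points $y\pm\rho e_i$. This hull contains a ball of radius $\rho/\sqrt m$. On the concentric ball of half that radius, $f$ is $\Lambda f(y)$-Lipschitz.

Let $V$ be uniform on $[-\omega,\omega]^m$, and put $g=\mathbb E\nabla f(y+V)$. Averaging tangent planes gives

$$f(x)\ge f(y)+g\cdot(x-y)-f(y)/1000.$$

For $x\in\mathcal S$ we have $f(x)\le(1.01/1.02)f(y)$, and hence $g\cdot(x-y)\le-0.008f(y)$.

The exact difference quotients have mean $g_i$ and size at most $\Lambda f(y)$. The answer errors contribute at most $3\kappa\sqrt mf(y)/\omega=f(y)/2000$ to $\|\hat g-g\|_2$. By Hoeffding's inequality, sampling contributes at most another $f(y)/2000$ in all updates, except with probability $T^{-3}$.

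Since $\|x-y\|_2\le2$, we obtain $\hat g\cdot(x-y)<0$ on $\mathcal S$. So every cut retains $\mathcal S$. After $O(m^2\log(mT))$ cuts, the ellipsoid has smaller volume than $\mathcal S$, a contradiction. ∎

### F.7 Proof of Lemma D.4

**Distance to the intended stocks.** Let $\operatorname{viol}(I)=\sum_V|I(V)-h_V|$. We claim that

$$\xi\preceq\operatorname{viol}(I).\tag{11}$$

The copy equations show that each equation of (6) holds with error $\preceq\operatorname{viol}(I)$.

First normalize each $w_l$ to have sum one, choosing it arbitrarily if it is zero. Next, for $l=d,\dots,1$, move mass between the two sides within digits until $\sum_xw_{l,x,1}=\mu_{l+1}$. Moving mass $s$ changes $\mu_l$ by only $s/Q$, so errors are not amplified between levels.

Finally recompute $y$, the chain stocks from the top down, and the copies. The chain recursion divides errors by $Q^2$, so it does not amplify them either. This proves (11).

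**The parabola.** For $I\in\mathcal P$, regard $w_l$ as the law of a random pair $(x,e)$. Then $\mathbb Ee=\mu_{l+1}$, and telescoping gives

$$\Psi-\mu_1^2=\sum_lQ^{-2(l-1)}\big[\operatorname{Var}_{w_l}(\tau)-Q^{-2}\operatorname{Var}_{w_l}(e)\big].$$

Using an independent copy $(x',e')$, the bracket equals $\frac12\mathbb E[(\tau-\tau')^2-Q^{-2}(e-e')^2]$. The integrand is zero when $x=x'$ and at least $3Q^{-2}$ otherwise. Also $\Pr(x\ne x')\ge\iota_l$. Hence

$$\Psi-\mu_1^2\ge\sum_lQ^{-2l}\iota_l,\tag{12}$$

and both sides vanish at pure points.

**The chains.** Let $I\in\mathcal P$, and suppose all chains are in state 0. We describe a flow chain by chain.

- If $B\ge1/2$, each even supplier $s_i$ with $i<L$ fills $c_i$ and $c_{i+1}$. Supplier $s_1$ serves $c_1$ as far as it can.
- If $B<1/2$, each odd supplier $s_i$ with $i<L$ fills $c_i$ and $c_{i+1}$. Supplier $s_L$ fills $c_L$.

Each chain has at least $1-1/(4Q)$ left for $c_\star$, which in total fills either of its demands. So every consumer except the first of each chain is filled. The first receives $\min\{Q^{-2l}(1-B),Q^{-2l-1}/4\}$, the most it can receive. This flow is therefore maximum. In particular, the maximum flows for $\mathrm{hi}$ and $\mathrm{lo}$ differ by $1/2$.

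The other states have total probability $dQ^{-2d}$, and maximum flow is 1-Lipschitz in stock. Compare $I$ with the pure point formed by its heaviest digits. This gives

$$|W(I)-W^*|\preceq\sum_lQ^{-2l}\iota_l.\tag{13}$$

**The profit.** Let $\tilde\Pi$ be the profit in instance 0 when the small arc costs are ignored and the separate consumer is fully served. Then $\Pi_0\le\tilde\Pi$. If the free supplier holds $2h$, also $\Pi_0\ge\tilde\Pi-1/T$.

On $\mathcal P$,

$$\tilde\Pi=h(p-\tfrac14)+2hp(1-p)+\vartheta(p-p_0)\mu_1-\frac{\vartheta^2}{8h}\Psi+\vartheta'pW.$$

Completing the square gives a constant $\Pi^\circ$ such that

$$\tilde\Pi=\Pi^\circ-2h\Big(p-p_0-\frac{\vartheta\mu_1}{4h}\Big)^2-\frac{\vartheta^2}{8h}(\Psi-\mu_1^2)+\vartheta'p(W-W^*).\tag{14}$$

For general $I$ and $p\ge1/2$, each equation contributes

$$\pi\big[p\min\{I(V),h_V\}-\tfrac14I(V)\big]\le\pi\big[(p-\tfrac14)h_V-\tfrac14|I(V)-h_V|\big].$$

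Choose $\vartheta$, and then $\vartheta'\le\vartheta$, to be negative powers of $Q$ with sufficiently large absolute exponents. The remaining terms of $\tilde\Pi$ are then $O(\vartheta)$-Lipschitz in $I$. By (11), they offset at most half of the penalty $\frac\pi4\operatorname{viol}(I)$.

By (12) and (13), the last term of (14) offsets at most half of the term before it. This proves $g\preceq\Pi^\circ-\tilde\Pi$ for $p\ge1/2$. It extends to lower prices because $\tilde\Pi$ is nondecreasing in $p$ on $[0,1/2]$.

The same choices give $\gamma\in[0,1]^m$, since every supplier except the free one occurs in an equation. They also give $p_0+\vartheta\mu_1/(4h)\in[3/4,1]$. Take this price, the pure stock of $k$ and free stock $2h$ to obtain $z^k$. ∎

### F.8 Proof of Lemma D.5

If the selected allocation leaves a consumer unfilled, raising that consumer's demand does not change the allocation. Otherwise a short step toward the new allocation would be feasible in the old program. That step would increase the profit, or preserve it and reduce the norm.

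Consider a chain at a clean level, with all demands outside the chain held fixed. In state $t-1\ge1$, consumer $c_{t-1}$ is unfilled and is strictly cheaper for $s_{t-1}$ to serve than $c_t$. So $c_t$ receives flow only from $s_t$. The same is true for $t=1$.

States $t-1$ and $t$ therefore give the same allocation whenever $s_t<Q^{t-L-1}/4$. This holds for odd $t$ if the chain carries the level's digit, and for even $t$ if it does not. In both cases,

$$s_t\le Q^{t-L}\iota+\xi\le Q^{t-L-1}/10,$$

where $\iota$ belongs to the chain's level.

**(a)** Suppose the chain selected by $k$ does not carry the level's digit. In the alternating sum, the pairs of states $(1,2),(3,4),\dots$ cancel, leaving state $L$.

In state $L$, supplier $s_L$ sends nothing to $c_\star$. The stock still available to $c_\star$ is at most $dq-1+\iota+\xi<\mathrm{lo}$. So $\mathrm{hi}$ and $\mathrm{lo}$ give the same allocation, and these terms cancel too.

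**(b)** Suppose the selected chain carries the level's digit. The pairs $(2,3),(4,5),\dots$ cancel, leaving state 1, which gives the same allocation as state 0. Apply this at each level below $l$.

**(c)** Only $q^{d-l+1}$ codes fall under (b). For each of them, data processing and the bound of relative entropy by $\chi^2$ give

$$\mathrm{KL}_k(z)\le\sum_{\text{atoms }A\text{ of }\nu_k^l}\frac{2\epsilon^2}{\mathcal G_0(A)}.$$

The number of atoms is bounded in terms of $d$.

If $l=d+1$, there is one code, and its two atoms have mass at least $1/4$. The sum over codes is then at most $16\epsilon^2$.

If $l\le d$, each atom has mass $\succeq Q^{-2d}Q^{-(d-l)}$. Hence

$$\sum_k\mathrm{KL}_k(z)\preceq\epsilon^2Q^{2d}Q^{2(d-l)}=\epsilon^2Q^{4d}Q^{-2l}.$$

Level $l$ is unclean, so $Q^{-2l}\preceq g(z)$. This proves (c). ∎

## G Conclusion

For bounded, nonnegative, i.i.d. linear demand with optimal fulfillment, the critical regret exponent under sales-only feedback is $5/9$ among bounds polynomial in the network size. The upper bound measures curvature through information common to nearby decisions. The lower bound shows that a network can hide that information at all its good decisions, so that the seller must pay to explore between them.
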